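# The Maximum Weighted Clique of a Random Graph and Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum weighted clique problem on random graphs with fixed edge probability and independent vertex weights. For exponential weights we determine the optimum up to an error that is bounded in probability. It contains a correction $-\frac52\ln\ln n$, which comes from Cayley's formula. We then show that a Hopfield clique network started from a common, sufficiently negative activation is asymptotically optimal for these weights. Within a regularly varying family of weight distributions, the exponential tail marks the threshold for this property. For exponential weights we also give a pruned search that, with high probability, comes within $(\ln n)^{1/3+o(1)}$ of the optimum in polynomial time and finds it in time $\exp((\ln n)^{3/2+o(1)})$.

## 1 Introduction

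The *maximum vertex weighted clique problem* (MVWCP) asks for a set of mutually adjacent vertices of largest total weight. Jain and Wysotzki [10] approach it with a *Hopfield clique network* (HCN) and test the network on random graphs with identically distributed vertex weights. Their yardstick is a second heuristic, and they do not specify the weight distribution. This suggests a question: what is the optimum on such a test bed, and are there weight distributions for which the network attains it asymptotically?

The unweighted case gives little reason for hope. A largest clique of the random graph $G(n,p)$ has $(2+o(1))\log_{1/p}n$ vertices, and the greedy algorithm finds half as many [8]. Karp [11] asked whether an efficient algorithm can do better. The closest work with weights is due to Gamarnik, Nowicki and Swirszcz [7]. They found the leading term for exponentially weighted independent sets in sparse random graphs of average degree at most $2e$. Other studies treat cliques of fixed order with random edge weights [6], or weights that govern the edge probabilities [4]. We know of no sharp estimate for the MVWCP on dense random graphs.

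We answer the question for fixed $p$. For exponential weights the optimum has order $\ln^2 n$, and we locate it to within a term that is bounded in probability. An HCN started from a common, sufficiently negative activation attains half of the optimum for uniform weights. For weights with tail $\exp(-x^{1/\beta})$ its limiting share is $\frac12(1+1/\beta)^\beta$ if $\beta\le1$, and $1$ if $\beta\ge1$. At the critical exponential distribution we also compute the additive loss of the network, and show how quickly a pruned search removes it.

Several ideas come from branching processes. There the maximum has Bramson's correction with coefficient $3/2$ [2, 5], and our use of curved and straight barriers follows that literature [16]. Block constructions, a concavity criterion for tractability, and the cost of near-optimal search were studied on trees in [1, 13]. Cliques can overlap in arbitrary subsets, so we replace the usual ballot estimates by a volume bound for permutohedra.

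Section 2 sets up the model and proves the volume bounds. Section 3 determines the optimum, Section 4 analyzes the network, and Section 5 treats the search. Section 6 closes with open questions.

## 2 Weighted Random Graphs

Fix $p\in(0,1)$ and put

$$b=\ln\frac1p,\qquad K=\frac{\ln(ebn)}{b},\qquad \Omega=\frac b2\Big(K+\frac12\Big)^2,\qquad h(m)=\frac5{2b}\ln(m+1).$$

The letter $A$ stands for positive constants that depend only on $p$ and may change between occurrences. We write *whp* for "with probability tending to one", and $O_P(1)$ for a sequence that is bounded in probability.

Let $Z$ be the random graph $G(n,p)$. Let $z_1,\dots,z_n$ be exponential variables of mean one, independent of each other and of the edges. Vertex $i$ has *weight* $\phi(z_i)$, where $\phi:(0,\infty)\to(0,\infty)$ is strictly increasing. We speak of *exponential weights* if $\phi(z)=z$. The total weight of a clique $C$ is $\omega(C)$, and its maximum is $\omega^*$.

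The *depth* of vertex $i$ is $u_i=K-z_i/b$. It has density $e^{bu-1}/n$ on $u\le K$. The *slack* of a vector $u\in\mathbb R^k$ is

$$\sigma(u)=\sum_{i=1}^k u_i-\binom k2 .$$

The *prefix slack* $\sigma_j(u)$ is the slack of the $j$ smallest coordinates, which is the least slack of any $j$ coordinates. We apply both notions to vertex sets through their depth vectors. For exponential weights and $|C|=k$ we have

$$\omega(C)=\Omega-b\,\sigma(C)-\frac b2\Big(k-K-\frac12\Big)^2. \tag{1}$$

If $u\in\mathbb R^s$ is concatenated with a vector $u'$, then

$$\sigma(u,u')=\sigma(u)+\sigma(u'-s\mathbf 1). \tag{2}$$

Let $\nu_k$ be Lebesgue measure on $\mathbb R^k$ multiplied by $e^{-k}/k!$. For every permutation invariant Borel set $B$,

$$\mathbb E\,\#\{k\text{-cliques with depth vector in }B\}\le\int_B e^{b\sigma(u)}\,d\nu_k(u). \tag{3}$$

For a set $P\subset\mathbb R^k$ of constant coordinate sum, let $\operatorname{vol}(P)$ be its Lebesgue measure after one coordinate is dropped. A point of $\mathbb R^1$ has volume one. Put $v(P)=e^{-k}\operatorname{vol}(P)/k!$. Integrating $v$ over the level sets of $\sigma$ gives $\nu_k$.

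The *permutohedron* $\operatorname{Perm}(q)$ is the convex hull of the permutations of $q\in\mathbb R^k$. Let $q_1\le\dots\le q_k$. By Rado's theorem [15], $u\in\operatorname{Perm}(q)$ if and only if any $j$ coordinates of $u$ sum to at least $q_1+\dots+q_j$, with equality for $j=k$. Write $\iota=(0,1,\dots,k-1)$. For $a,c\ge0$ we thus have

$$P_k(a,c):=\{u:\ \sigma(u)=c-a,\ \sigma_j(u)\ge-a\text{ for all }j\}=\operatorname{Perm}(\iota-ae_1+ce_k).$$

The standard permutohedron $\Pi_k=P_k(0,0)$ is the Minkowski sum of the segments $[e_i,e_j]$, $i<j$. Its volume is the number $k^{k-2}$ of labelled trees [14]. By Stirling's formula, $v_k:=v(\Pi_k)$ satisfies

$$e^{-1}k^{-5/2}\le v_k\le(2\pi)^{-1/2}k^{-5/2}.$$

**Lemma 2.1** *Let $a,c\ge0$. Let $\lambda\in\mathbb R^k$ be nonnegative, and suppose that any $m$ of its coordinates sum to at most $h(m)$. Then $P=\operatorname{Perm}(\iota+\lambda-ae_1+ce_k)$ satisfies*

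$$v(P)\le A\,k^{-5/2}e^{A\sqrt{a+c}}.$$

**Proof:** Let $Q$ be a nonempty compact convex set of constant coordinate sum. Cavalieri's principle gives $\operatorname{vol}(Q+[e_i,e_j])=\operatorname{vol}(Q)+\operatorname{vol}(\pi_{ij}Q)$, where $\pi_{ij}$ replaces coordinates $i$ and $j$ by their sum. Deleting and contracting one edge after another yields

$$\operatorname{vol}(\Pi_k+Q)=\sum_F\operatorname{vol}(\pi_FQ).$$

Here $F$ runs over the forests on $\{1,\dots,k\}$, and $\pi_F$ sums the coordinates within each tree.

Take $Q=\operatorname{Perm}(\lambda)+\operatorname{Perm}(ce_k-ae_1)$, so that $P\subseteq\Pi_k+Q$. Let the trees of $F$ have orders $m_0,\dots,m_r$ with $m_0$ largest, and drop the coordinate of that tree. Then $\pi_FQ$ lies in the sum of the box $\prod_{i=1}^r[0,h(m_i)]$ and the $\ell_1$-ball of radius $a+c$. This sum has volume

$$\sum_{J\subseteq\{1,\dots,r\}}\frac{(2a+2c)^{|J|}}{|J|!}\prod_{i\notin J}h(m_i).$$

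There are $k!\,e^k\prod_{i=0}^r v_{m_i}$ forests whose trees are listed in order and have orders $m_0,\dots,m_r$. Each forest with $r+1$ trees has at least $r!$ listings with a largest tree first. Since $m_0\ge k/(r+1)$, we have $v_{m_0}\le6^rk^{-5/2}$. Moreover $\sum_m v_m\le1$ and $H=\sum_m h(m)v_m<\infty$. Hence

$$k^{5/2}v(P)\le\sum_{r\ge0}\frac{6^r}{r!}\sum_{j=0}^r\binom rj H^{r-j}\frac{(2a+2c)^j}{j!}=e^{6H}\sum_{j\ge0}\frac{(12(a+c))^j}{j!^2}\le e^{6H+2\sqrt{12(a+c)}}.\qquad\square$$

The next lemma compares prefix slacks with an integrated random walk. A related lattice path argument, with the same exponent $5/2$, occurs in the enumeration of tournament score sequences [17].

**Lemma 2.2** *Let $a,c,x\ge0$ and $D\ge\max\{a,1\}$. Then*

1. $v\{u\in P_k(a,c):\max_j\sigma_j(u)>k(c+x)\}\le k\,e^{a+c-x^2/(2k)}$.
2. $v\{u\in P_k(a,c):\max_j\sigma_j(u)\le D\}\le2\,e^{a+c-k/(AD^{2/3})}$.

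**Proof:** Sort $u$ increasingly and put $y_j=u_j-(j-1)$, so that $\sigma_j=y_1+\dots+y_j$. On $P_k(a,c)$ we have $y_1\ge-a$ and $y_k\le c$. The gaps $u_{j+1}-u_j$ therefore sum to at most $k+a+c$. With the gaps as coordinates, $v$ has density $e^{-k}/k$. This is at most $e^{a+c}$ times the joint density of independent exponential gaps of mean one. So it suffices to bound the probabilities of suitable events for independent centered exponential increments $X_j=y_{j+1}-y_j$.

In the first set, some $y_j$ exceeds $c+x$, and hence $X_j+\dots+X_{k-1}<-x$. Since $\mathbb Ee^{-sX_j}\le e^{s^2/2}$ for $s\ge0$, this has probability at most $e^{-x^2/(2k)}$ for each $j$.

In the second set, every difference

$$\sigma_{j+2m}-2\sigma_{j+m}+\sigma_j=\sum_{i=1}^{2m-1}\min\{i,2m-i\}\,X_{j+i}$$

has modulus at most $4D$. The right side has variance at least $m^3/3$, and the Berry–Esseen error of its normal approximation is $O(m^{-1/2})$. For $m=\lceil AD^{2/3}\rceil$ with $A$ large, its modulus is at most $4D$ with probability at most $1/2$. The $\lfloor k/(2m)\rfloor$ differences with $j=0,2m,4m,\dots$ are independent. □

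## 3 The Maximum Weighted Clique

**Theorem 3.1** *For fixed $p$ and exponential weights,*

$$\omega^*=\frac1{2b}\Big(\ln(ebn)+\frac b2\Big)^2-\frac52\ln\ln n+O_P(1).$$

Equivalently, $\omega^*=\Omega-\frac52\ln K+O_P(1)$. In view of (1), we must find the least slack of a clique with about $K$ vertices. The following two lemmas bound it from below and from above.

**Lemma 3.2** *Let $a\ge0$ and $k\ge1$. Each of the following events has probability at most $Ae^{-ba/2}$.*

1. *Some clique has slack less than $-a$.*
2. *Some $k$-clique has slack less than $h(k)-a$.*

**Proof:** In the first case put $g(s)=0$ for all $s$. In the second put $g(s)=h(k)-h(k-s)$ for $0\le s\le k$. The increments $\lambda_j=g(j)-g(j-1)$ are nonnegative and nondecreasing, and any $m$ of them sum to at most $h(m)$.

On the event in question there is an inclusion-minimal nonempty clique $S$, of order $s$ say, such that $y=g(s)-a-\sigma(S)>0$. Add $y/s$ to each depth in $S$. By minimality and Rado's theorem, the resulting vector lies in $\operatorname{Perm}(\iota+\lambda-ae_1)\subset\mathbb R^s$. By (3) and Lemma 2.1, the expected number of such cliques is at most

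$$\sum_s As^{-5/2}e^{A\sqrt a}\int_0^\infty e^{b(g(s)-a-y)}\,dy\le Ae^{-ba/2}\sum_s s^{-5/2}e^{bg(s)}.$$

The last sum is finite in the first case. In the second it equals $\sum_{s=1}^k\big(\frac1s+\frac1{k+1-s}\big)^{5/2}$, which is bounded uniformly in $k$. □

**Lemma 3.3** *Let $\ell=\ell(n)$ be a positive integer with $\ell=o(K)$. For every $\epsilon>0$ there is a constant $a$ such that, for large $n$, the following holds with probability at least $1-\epsilon$. Some clique of order $\lfloor K\rfloor$ has slack at most*

$$L=a+\ell\Big(\frac5{2b}\ln K+A\Big),$$

*and all its prefix slacks are at most $L+A(K/\ell)^{3/2}\sqrt{\ln K}$.*

**Proof:** The clique will consist of a small root and $\ell$ blocks. We (i) bound the overlaps within one block, (ii) apply the second moment method with planted roots, and (iii) remove the planting.

(i) Let $\eta>0$ be a constant to be chosen, let $m$ be large in terms of $\eta$, and put $Y=h(m)+\eta$. Let $\Pi_m'$ be the part of $\Pi_m$ where all prefix slacks are at most $3m^{3/2}\sqrt{\ln m}$. Lemma 2.2 gives $v(\Pi_m\setminus\Pi'_m)\le m^{-7/2}$, so $v(\Pi_m')\ge v_m/2$. Define

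$$B_m=\Big\{u+\frac ym\mathbf 1:\ u\in\Pi'_m,\ Y\le y\le Y+1\Big\}\subset(0,m)^m,\qquad \mu_m=\int_{B_m}e^{b\sigma}d\nu_m\ge\frac12v_me^{bY}.$$

The contribution of an overlap of $s$ vertices will be

$$\alpha_m(s)=\mu_m^{-2}\int e^{-b\sigma(u)}\bigg(\int_{(u,u')\in B_m}e^{b\sigma(u,u')}\,d\nu_{m-s}(u')\bigg)^2d\nu_s(u).$$

In particular, $\alpha_m(0)=1$ and $\alpha_m(m)=1/\mu_m$.

Let $0<s<m$ and $(u,u')\in B_m$. Subtracting $Y/m$ from every coordinate gives a vector $(\bar u,\bar u')$. Its slack is some $y\in[0,1]$, and all its subvectors have nonnegative slack. With $c=\sigma(\bar u)$, identity (2) shows that

$$\bar u\in P_s(0,c),\qquad\bar u'-s\mathbf 1\in P_{m-s}(c,y).$$

Also $\sigma(u)=c+Ys/m$. We apply Lemma 2.1 to both integrals and obtain

$$\alpha_m(s)\le A\,m^5(m-s)^{-5}s^{-5/2}e^{-bYs/m}\int_0^\infty e^{-bc+A\sqrt{c+1}}\,dc.$$

Bernoulli's inequality gives $(m+1)^{-s/m}\le(m+1-s)/(m+1)$. Therefore

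$$\alpha_m(s)\le A\Big(\frac1s+\frac1{m+1-s}\Big)^{5/2}e^{-b\eta s/m},$$

with $A$ independent of $\eta$. This bound also holds for $s=m$. For $m\ge\eta$ we have $\eta s/m+m-s\ge\eta$. We can thus fix $\eta$, depending only on $p$, such that for all large $m$

$$\sum_{s=1}^m\alpha_m(s)\le A,\qquad\sum_{s=0}^m\alpha_m(s)\,p^{m-s}\le\frac12. \tag{4}$$

(ii) Fix an integer $r\ge1$ and a number $d>0$. Let $\mathbb P'$ be the law of $Z$ conditioned on the first $r^2$ vertices forming a clique with all depths at most $d$. Divide these vertices into $r$ *roots* of order $r$. Split $k=\lfloor K\rfloor-r$ into nearly equal integers $m_1,\dots,m_\ell$, which tend to infinity, and put $k_i=m_1+\dots+m_{i-1}$.

For a root $R$, let $N_R$ count the sets $C=C_1\cup\dots\cup C_\ell$ of non-root vertices such that $R\cup C$ is a clique and the depth vector of $C_i$ lies in $B_{m_i}+(r+k_i)\mathbf 1$. The blocks $C_i$ occupy disjoint intervals of depths below $K$. The shift by $r$ multiplies the density of each depth by $p^{-r}$, which cancels the probability that the vertex is adjacent to all of $R$. Since $k=O(\ln n)$, identity (2) gives

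$$\mathbb E'N_R=(1+o(1))\,\mu,\qquad\mu=\prod_i\mu_{m_i}.$$

Now consider a pair $C,C'$ counted by $N_RN_{R'}$, with $s_i$ common vertices in block $i$ and $s=\sum s_i$. There are at most $n^{2k-s}/\prod_i s_i!\,(m_i-s_i)!^2$ choices for the vertices. The pair requires $2\binom k2-\binom s2+r(2k-s)$ edges, and $rs$ further edges if $R\ne R'$. We also have

$$\sum_i\Big(k_is_i+\binom{s_i}2\Big)-\binom s2=\sum_{i<j}(m_i-s_i)s_j.$$

Integrating over the depths therefore yields

$$\mathbb E'N_RN_{R'}\le\mu^2\sum_{s_1,\dots,s_\ell}p^{\,rs\mathbf 1[R\ne R']}\;p^{\sum_{i<j}(m_i-s_i)s_j}\prod_i\alpha_{m_i}(s_i).$$

The term with $s=0$ equals one. Group the other terms by the last index $j$ with $s_j>0$. Every block $i<j$ then carries a factor of at most $p^{m_i-s_i}$. By (4), these terms sum to at most $\sum_jA2^{1-j}\le2A$, with an additional factor $p^r$ if $R\ne R'$. For $N=\sum_RN_R$, the Cauchy–Schwarz inequality gives

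$$\mathbb P'(N>0)\ge\frac{1-o(1)}{1+A/r+Ap^r}.$$

We fix $r$, independently of $d$, so that this exceeds $1-\epsilon/2$ for large $n$.

Suppose that $N_R$ counts $C$. By (2), the slack of $R\cup C$ is at most $rd+\sum_i(h(m_i)+\eta+1)\le L$, where $a=rd$. List the vertices of $R$ first and then those of $C$ by increasing depth. By (2) and the definition of $\Pi'_m$, every initial segment has slack at most $L+A(K/\ell)^{3/2}\sqrt{\ln K}$. The prefix slacks are no larger.

(iii) Let $X$ count the $r^2$-cliques with all depths at most $d$. A vertex has such a depth with probability $\zeta/n$, where $\zeta=e^{bd-1}/b$. Summing over the overlap of two cliques gives $\operatorname{Var}X/(\mathbb EX)^2=O(1/\zeta)$ for $\zeta\ge1$, with a constant depending only on $r$ and $p$. Every event $\mathcal A$ that is invariant under relabelling the vertices satisfies $\mathbb P'(\mathcal A)=\mathbb E[X\mathbf 1_{\mathcal A}]/\mathbb EX$. Hence

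$$|\mathbb P'(\mathcal A)-\mathbb P(\mathcal A)|=O(\zeta^{-1/2}).$$

This is less than $\epsilon/2$ when $d$ is large, and the event in the lemma is invariant. □

**Proof of Theorem 3.1:** The lower bound follows from (1) and Lemma 3.3 with $\ell=1$. For the upper bound, a $k$-clique of weight greater than $\Omega-\frac52\ln K+ba$ has slack less than $h(k)-a-a_k$, where

$$a_k=\frac12\Big(k-K-\frac12\Big)^2+\frac5{2b}\ln\frac{k+1}K\ge|k-K|-A.$$

For large $a$ we sum the second bound of Lemma 3.2 over $k$. Such a clique then exists with probability at most $Ae^{-ba/2}$. □

The coefficient $5/2$ thus has a geometric meaning. No subset of a clique can be too heavy, and this confines the depths to a slightly enlarged permutohedron. Its normalized volume $k^{k-2}e^{-k}/k!$ has order $k^{-5/2}$, and a loss of $\frac52\ln k$ in weight compensates for that factor.

## 4 The Hopfield Clique Network

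We recall the network of [10] for the MVWCP. Let $f_i\in(0,1]$ be the weight of vertex $i$ divided by the largest weight. Adjacent units are coupled with strength $w_{ij}=w^+$, and distinct non-adjacent units with strength $w_{ij}=-w^-$. Activations and outputs evolve according to

$$x_i(t+1)=x_i(t)+\sum_{j\ne i}w_{ij}o_j(t)+w^+f_i,\qquad o_i(t)=\min\{1,\max\{0,x_i(t)/\tau_t\}\}.$$

Let $\deg_E$ be the maximum degree of $Z$, and let $\delta$ be the least distance between two of the numbers $0,f_1,\dots,f_n$. Almost surely $\delta>0$. We assume

$$0<w^+\le1,\qquad w^-\ge\deg_E\,w^++1,\qquad0<\tau_t\le\tau_0,\qquad x_i(0)=-M\le-\frac{\tau_0+n}\delta. \tag{5}$$

The parameters used in [10] meet the first three conditions whp (see the Appendix). The initial state is left open there.

The *greedy clique* is obtained by scanning the vertices by decreasing weight and accepting each one that is adjacent to all vertices accepted so far. Jagota [9] observed that Hopfield dynamics can emulate greedy clique algorithms, and the first assertion below is an instance of this principle.

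We say that $\phi$ has *index* $\beta\in[0,\infty)$ if $\phi(sz)/\phi(z)\to s^\beta$ as $z\to\infty$, for every $s>0$. Uniform weights have index $0$, half-normal weights have index $1/2$, and weights with tail $\exp(-x^{1/\beta})$ have index $\beta$.

**Theorem 4.1** *Let $p$ be fixed, let $\phi$ have index $\beta$, and assume (5). Then*

1. *For all $t\ge(M+\tau_0)/(w^+\delta)$, the output is the indicator vector of the greedy clique.*
2. *The weight $\omega_{HCN}$ of this clique satisfies, in probability,*
$$\frac{\omega_{HCN}}{\omega^*}\longrightarrow\begin{cases}1/2&:\ \beta=0\\ \frac12(1+1/\beta)^\beta&:\ 0<\beta<1\\ 1&:\ \beta\ge1.\end{cases}$$
3. *For exponential weights, $(\omega^*-\omega_{HCN})/K$ converges in probability to*
$$\kappa=1-\gamma+\ln b+b\sum_{j\ge1}\frac{p^j}{1-p^j}>0,$$
*where $\gamma$ is Euler's constant.*

**Proof:** We (i) follow the dynamics, (ii) compute the weights along the greedy clique, and (iii) compare them with the optimum.

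(i) We show by induction on $t$ that every unit $i$ outside the greedy clique has $x_i(t)\le0$. For $t\le M/w^+$ no activation is positive. Let $t>M/w^+$, and let $g$ be a greedy vertex that is heavier than $i$ and not adjacent to it. Before time $t$ only greedy units have had positive output. So in each step $x_g$ has grown by at most $n$, and $x_g-x_i$ has grown by at least $w^+\delta$.

If $x_g(t-1)\ge\tau_0$, then $o_g(t-1)=1$, and (5) gives $x_i(t)\le x_i(t-1)\le0$. Otherwise

$$x_i(t)\le x_g(t)-tw^+\delta\le\tau_0+n-M\delta\le0.$$

This completes the induction. Greedy units are therefore never inhibited and gain at least $w^+\delta$ per step. The first assertion follows.

(ii) Number the vertices by decreasing weight, and extend the random graph to all positive integers. The $j$-th greedy vertex has rank $r_j=G_0+\dots+G_{j-1}$, where the $G_i\ge1$ are independent geometric variables of mean $p^{-i}$. It belongs to $Z$ if $r_j\le n$. Put $I_j=p^{j-1}r_j$. Then $\mathbb EI_j\le1/(1-p)$ and $\mathbb P(I_j\le s)\le s$, so

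$$\mathbb P(|\ln I_j|>s)\le Ae^{-s},\qquad\ln\frac n{r_j}=b(K-j+1)-1-\ln b-\ln I_j. \tag{6}$$

The $r$-th largest exponential variable $z_{(r)}$ has mean $\sum_{i=r}^n1/i$ and variance $\sum_{i=r}^n1/i^2$. Thus $\mathbb E|z_{(r)}-\ln(n/r)|\le Ar^{-1/2}$. The ranks $r_j$ are independent of these variables, and $\mathbb Er_j^{-1/2}\le Ap^{j/2}$. Hence

$$\sum_{j:\,r_j\le n}\Big|z_{(r_j)}-\ln\frac n{r_j}\Big|=O_P(1). \tag{7}$$

By (6), replacing the range $r_j\le n$ by $j\le K$ changes $\sum_j\ln(n/r_j)$ by at most $\sum_jAe^{-b|j-K|}$ in mean. For exponential weights we conclude that

$$\omega_{HCN}=\Omega-(1+\ln b)K-\sum_{j\le K}\ln I_j+O_P(1).$$

Let $I=\sum_{i\ge0}p^iE_i$, with independent exponential variables $E_i$ of mean one. The variables $p^iG_i$ have mean one and converge in law to $E_0$. As $j$ and $j'-j$ tend to infinity, $(I_j,I_{j'})$ therefore converges in law to two independent copies of $I$. By (6), the means and covariances of the logarithms converge too. Chebyshev's inequality gives $K^{-1}\sum_{j\le K}\ln I_j\to\mathbb E\ln I$ in probability.

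The law of $I$ is known [3], and the value we need has a short derivation. Put $m(s)=\mathbb EI^s$. Write $I=E_0+pI'$, where $I'$ has the law of $I$, and integrate by parts in $E_0$. This gives $(1-p^s)m(s)=s\,m(s-1)$ for $s>0$. So $\psi=(\ln m)'$ satisfies

$$\psi(s)-\psi(s-1)=\frac1s-\frac{bp^s}{1-p^s}.$$

The recursion for $m$ and the convexity of $\ln m$ show that $\psi(s)=\ln s+o(1)$ as $s\to\infty$. Summing over positive integers $s$, we obtain

$$\mathbb E\ln I=\psi(0)=-\gamma+b\sum_{j\ge1}\frac{p^j}{1-p^j}.$$

Together with Theorem 3.1 this proves the convergence in the third assertion. Finally,

$$\sum_{j\ge1}\frac b{e^{jb}-1}\ge\int_b^\infty\frac{ds}{e^s-1}\ge-\ln b,$$

so $\kappa\ge1-\gamma>0$.

(iii) Put $\hat z_i=z_i/(bK)$ and $U=K\phi(bK)$. By monotonicity, $\phi(bKs)/\phi(bK)$ tends to $s^\beta$ uniformly on compact subsets of $(0,2]$, and it is at most $s^\beta+o(1)$ uniformly on $(0,2]$. By (6) and (7), whp the greedy clique has $(1+o(1))K$ vertices, and its $j$-th vertex has $\hat z=1-j/K+o(1)$ uniformly in $j$. Therefore

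$$\frac{\omega_{HCN}}U\to\int_0^1(1-s)^\beta ds=\frac1{1+\beta}.$$

By Lemma 3.2, whp no clique has slack less than $-\sqrt K$. Then any $j$ vertices of a clique satisfy

$$\sum\hat z_i\le K^{-1/2}+\sum_{i=0}^{j-1}\Big(1-\frac iK\Big). \tag{8}$$

In particular all $\hat z_i\le2$, and cliques have at most $2K+2$ vertices. Hence $\omega(C)/U\le K^{-1}\sum_{i\in C}\hat z_i^\beta+o(1)$, uniformly over all cliques $C$.

Let $\beta\ge1$. Inequality (8) says that $(\hat z_i)_{i\in C}$ is weakly majorized by $(1+K^{-1/2},1-1/K,1-2/K,\dots)$. The sum of a nondecreasing convex function over the coordinates is monotone in this order [12]. Applied to $\max\{s,0\}^\beta$, this gives $\omega^*/U\le1/(1+\beta)+o(1)$. So the ratio tends to one.

Let $\beta<1$ and $|C|=sK$. Jensen's inequality and (8) give

$$\frac{\omega(C)}U\le s^{1-\beta}\big(s-s^2/2+o(1)\big)^\beta+o(1).$$

Conversely, fix $0<s<2$. Whp there are $n^{s/2+o(1)}$ vertices with $\hat z_i\ge1-s/2$. By the result of [8] quoted in the Introduction, they contain a clique of order $(s+o(1))K$. Thus $\omega^*/U$ tends to $\sup_{0<s<2}s(1-s/2)^\beta$. This equals $2$ for $\beta=0$ and $\frac2{1+\beta}\big(\frac\beta{1+\beta}\big)^\beta$ otherwise, which proves the second assertion. □

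The outcome of a benchmark therefore depends strongly on the weight distribution. The same network attains a limiting share of $1/2$ for uniform weights, $\sqrt3/2$ for half-normal weights, and $1$ for exponential weights. For the edge probabilities $p=0.1,\,0.25,\,0.5,\,0.75,\,0.9$ used in [10], the constant $\kappa$ is approximately $1.54,\,1.33,\,1.17,\,1.07,\,1.03$.

## 5 A Pruned Search

For exponential weights the network still loses an amount of order $\ln n$. A depth-first search with a *slack bound* $D$ reduces this loss. It starts from the empty clique and extends the current clique by each common neighbor that is lighter than all its members. It discards an extension whose slack exceeds $D$.

The search visits exactly those cliques whose prefix slacks are all at most $D$. By maintaining the list of common neighbors, it spends $O(n)$ arithmetic operations on each. Let $\omega_D$ be the largest weight it finds.

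**Theorem 5.1** *For fixed $p$ and exponential weights, each of the following holds whp.*

1. *If $D\to\infty$, the search visits at most $e^{(b+o(1))D}$ cliques.*
2. *If $D=K^\xi$ with fixed $3/5<\xi<3/2$, then*
$$A^{-1}K^{1-2\xi/3}\le\omega^*-\omega_D\le AK^{1-2\xi/3}\ln^2K.$$
3. *If $D=K^{3/2}\ln K$, then $\omega_D=\omega^*$.*

**Proof:** Put $a=\sqrt D$. By Lemma 3.2, whp every visited $k$-clique has its depth vector in $P_k(a,c)$ for some $0\le c\le a+D$. By (3) and Lemma 2.1, the expected number of such cliques, summed over $k$, is at most $Ae^{bD+A\sqrt D}$. Markov's inequality proves the first assertion.

For the upper bound in the second assertion, apply Lemma 3.3 with $\ell=\lceil K^{1-2\xi/3}\ln K\rceil$. The resulting clique has slack at most $AK^{1-2\xi/3}\ln^2K$. Since $\xi>3/5$, its prefix slacks are at most $o(D)$, so it is visited. Now use (1) and the fact that $\omega^*\le\Omega$ whp.

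For the remaining claims, let $T\to\infty$ with $T=o(K)$ and $T\le D$. Call a clique *heavy* if its weight is at least $\Omega-bT$. By Lemma 3.2 and (1), whp every heavy clique has order $k\in[K/2,2K]$ and depth vector in $P_k(T,c)$ for some $0\le c\le2T$. We count the cliques with these two properties using (3) and Lemma 2.2. The expected number of those that are visited is at most

$$8KT\exp\Big((b+3)T-\frac K{2AD^{2/3}}\Big). \tag{9}$$

The expected number of those with a prefix slack above $2K(2T+x)$ is at most

$$8K^2T\exp\Big((b+3)T-\frac{x^2}{4K}\Big). \tag{10}$$

For $D=K^\xi$, let $T$ be a sufficiently small constant multiple of $K^{1-2\xi/3}$. Then (9) tends to zero, so $\omega_D<\Omega-bT$ whp. Theorem 3.1 gives the lower bound in the second assertion.

For $D=K^{3/2}\ln K$, take $T=(3/b)\ln K$ and $x=\frac13\sqrt K\ln K$. Then $2K(2T+x)\le D$ for large $n$, and (10) tends to zero. So whp every heavy clique is visited. By Theorem 3.1, the maximum weighted clique is heavy whp. □

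With $D=K$ the search uses $n^{2+o(1)}$ operations and loses only $(\ln n)^{1/3+o(1)}$. With $D=K^{3/2}\ln K$ it solves the problem in time $\exp((\ln n)^{3/2+o(1)})$, whereas listing all cliques takes time $\exp(\Theta(\ln^2n))$. The lower bound in the second assertion concerns this search only.

## 6 Conclusion

For fixed edge probability and exponential vertex weights, we have determined the maximum weight of a clique up to a term that is bounded in probability. Among weight distributions of index $\beta$, an HCN satisfying (5) is asymptotically optimal exactly when $\beta\ge1$. At the exponential distribution, a pruned search trades time for accuracy at a rate that we have identified up to logarithmic factors in $K$.

Three questions remain open: the limiting behavior of the $O_P(1)$ term, the quality of an HCN started near zero, and whether the exact optimum for exponential weights can be found in polynomial time.

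## Appendix: Parameter Setting

With the largest weight normalized to one, the experiments in [10] use

$$w^+=\frac2{n+\deg_I(\deg_E-1)},\qquad w^-=\deg_E\,w^++1,\qquad\tau_0=n,$$

and a decreasing sequence $\tau_t$. Here $\deg_I$ is the maximum degree of the complement of $Z$. If $Z$ has an edge, then $n^{-2}\le w^+\le1$, so the first three conditions in (5) hold.

For exponential weights, a union bound shows that whp the numbers $0,z_1,\dots,z_n$ are at least $n^{-5/2}$ apart and at most $\sqrt n$. Thus $\delta\ge n^{-3}$ whp. The choice $M=2n^4$ then satisfies (5), and the network settles after polynomially many steps.
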